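\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{conjecture}{Conjecture}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\N{\mathcal N}
\def\T{{\sf T}}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cF{\mathcal F}
\def\SO{\mathrm{SO}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\lmmse}{lmmse}

\title{Optimality of PCA-Initialized Message Passing among Efficient Estimators in Rotationally Invariant Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-$1$ signal with i.i.d.\ entries is observed in rotationally invariant noise. The best known efficient estimator is an orthogonal Approximate Message Passing (AMP) algorithm started from Principal Component Analysis (PCA), but the available optimality results concern restricted families of algorithms. We give an average-case reduction that applies to all algorithms. For noise drawn from a trace ensemble, and away from critical parameters, it shows that no estimator running in subexponential time has a smaller error than AMP. The result rests on one hardness conjecture, which mentions neither a threshold nor a noise spectrum: non-Gaussian component analysis with linearly many labelled samples takes exponential time when the hidden component has conditional mean $0$ and variance $1$. The same conjecture implies that Vector AMP is optimal for linear regression with a right-rotationally invariant design. The reduction draws a rotation with no signal in it, samples a frame from an associated Gaussian posterior, and aligns that frame with its input, one block of coordinates at a time. The condition under which this works is the stability of the AMP fixed point.
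\end{abstract}

\section{Introduction}

Suppose that a vector $u\in\R^n$ with i.i.d.\ entries has to be estimated from the symmetric matrix
\begin{equation}\label{eq:model}
X=\frac{\alpha}{n}uu^\T+W ,
\end{equation}
where $\alpha>0$ and the noise $W$ is independent of $u$ and rotationally invariant. The accuracy of principal component analysis (PCA) in this model is known exactly \cite{BGN11}, but PCA ignores the prior on $u$. Mondelli and Venkataramanan \cite{MV21} showed how to start the approximate message passing (AMP) algorithm of \cite{Fan22} from the PCA estimate, and derived its state evolution. In their experiments the outcome depends strongly on the denoisers, and it can be worse than PCA. They recalled the conjecture that AMP is the best polynomial-time method, and left the design of an optimal algorithm open.

There is now a candidate. Barbier et al.\ \cite{BCMS23} found that a function must first be applied to the eigenvalues of $X$. Dudeja, Liu and Ma \cite{DLM24} then constructed an orthogonal AMP algorithm that is optimal in a large class of iterative methods, and suggested that it may be optimal among all polynomial-time estimators. Information-theoretic bounds cannot decide this: already for Gaussian noise and sparse priors, the posterior mean can be strictly better than AMP \cite{LM19}. Unconditional lower bounds on running time are out of reach, so the natural goal is a reduction from a simpler problem that is believed to be hard.

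\paragraph{Main contribution.} We give such a reduction. Its source is non-Gaussian component analysis (NGCA) with labels, in which one looks for a direction along which the samples are not Gaussian. If the first two conditional moments along this direction are the Gaussian ones, the known efficient methods need at least about $d^{3/2}$ samples in dimension $d$. We assume only that $O(d)$ samples are not enough for subexponential-time algorithms (Conjecture \ref{conj}).

From this qualitative hypothesis we obtain the exact optimal error in \eqref{eq:model} for trace-ensemble noise, outside critical cases. It is the error of orthogonal AMP initialized with PCA (Theorem \ref{thm:square} and Proposition \ref{prop:ach}). In particular, for a centered prior and a connected noise spectrum, no efficient initialization works below the PCA threshold. The argument also gives the optimality of Vector AMP in linear regression with a right-rotationally invariant design, which includes noisy compressed sensing with a Gaussian matrix (Theorem \ref{thm:reg}).

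The difficulty is that the reduction must produce a matrix with $\Theta(n^2)$ dependent degrees of freedom, without knowing the signal and without losing a constant factor in its strength. The key idea is to generate this matrix first, with no reference to the input, and then to rotate it inside a few large blocks of coordinates. Symmetry then reduces the analysis to the law of a single vector, which we compute with free probability.

\paragraph{Related work.} Replica predictions for the Bayes-optimal error with trace-ensemble noise are given in \cite{BCMS23,BCMX24}. Spectral initializations of AMP are studied in \cite{MoV21,MV21,ZWF21}, and orthogonal AMP for rectangular matrices in \cite{CLM26}. For Gaussian noise, AMP is optimal among first-order methods \cite{CMW20}, and it has been matched with low-degree polynomials in \cite{MW25,Li26,FJSW26}. For rotationally invariant noise, the closest result is \cite{DLM24}. These lower bounds are unconditional, but they restrict the form of the estimator. Ours is conditional, and restricts only its running time.

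Reductions to sparse spiked models \cite{BR13,BB19,BH25} locate computational thresholds up to constant or larger factors, and concern Wigner or Wishart noise. The idea of drawing a spectrum separately and rotating an eigenspace onto the input appears in the quiet planting of \cite{BKW20}. Here the rotation must also respect a variance profile, and the output must have the prescribed joint law with the signal.

Our first phase uses Bolthausen's conditioning technique \cite{Bol14} in its form for Haar matrices \cite{RSF19,Lu21}, together with the observation that the latest message of Bayes-optimal orthogonal AMP is a sufficient statistic \cite{Tak22}. An auxiliary AMP serves as a proof device in \cite{MV21} as well.

\section{Preliminaries}

\paragraph{Notation and definitions.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\tr$ for the trace divided by the dimension. For a positive random variable $A$, let $\chi(A)=\Var(A)/(\E A)^2$. Limits are in probability as $n\to\infty$, and w.h.p.\ means with probability tending to $1$. The letters $N,N'$ denote independent standard normal variables.

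Algorithms are randomized and non-uniform, that is, they may receive advice depending only on the dimension. We count arithmetic operations on real numbers and, as usual, ignore rounding errors in matrix factorizations and scalar functions.

\paragraph{Signal prior.} The entries of $u$ are i.i.d.\ copies of a non-constant sub-Gaussian variable $U$ with $\E U^2=1$. For $s\ge0$, set
\[
Y_s=sU+\sqrt s\,N,\qquad \eta_s(y)=\E\{U\mid Y_s=y\},\qquad \mmse(s)=\E\{(U-\eta_s(Y_s))^2\}.
\]
For $s>0$ we have $\eta_s'(y)=\Var(U\mid Y_s=y)$, and we assume that this function is bounded. Bounded priors and Bernoulli--Gaussian priors qualify.

\paragraph{Rank-$1$ estimation -- Trace ensembles.} The noise $W$ has density proportional to $\exp(-\frac n2\Tr V(W))$ on symmetric matrices, with $V\in C^1(\R)$. We assume that $\|W\|$ is bounded by a constant w.h.p., and that the spectral distribution of $W$ converges to the law $\mu$ of a variable $\Lambda$. We also assume that $G(z)=\E\{(z-\Lambda)^{-1}\}$ extends continuously to the closed upper half-plane, and that
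\begin{equation}\label{eq:phi}
\phi(x)=|1-\alpha G(x+i0)|^2>0\qquad\text{for all }x\in\operatorname{supp}\mu .
\end{equation}
If $V$ is a non-constant polynomial of even degree with positive leading coefficient, these assumptions hold for all but finitely many $\alpha$. Indeed, $G$ then solves a quadratic equation with polynomial coefficients \cite[Chapter 11]{PS11}, and $\phi$ can vanish only at the finitely many zeros of the density of $\mu$ in its support. That support need not be connected.

\paragraph{PCA -- Trace ensembles.} Let $(\lambda_j,o_j)$ be the eigenpairs of $X$. By the Sherman--Morrison formula, $\frac1nu^\T(zI-X)^{-1}u\to G(z)/(1-\alpha G(z))$. Stieltjes inversion gives
\begin{equation}\label{eq:nu}
\frac1n\sum_{j}\langle o_j,u\rangle^2\,\delta_{\lambda_j}\ \longrightarrow\ \frac{\mu(dx)}{\phi(x)}+\sum_{\ell}\pi_\ell\,\delta_{z_\ell},\qquad \pi_\ell=\frac{-1}{\alpha^2G'(z_\ell)},
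\end{equation}
where the $z_\ell$ are the finitely many solutions of $G(z)=1/\alpha$ outside $\operatorname{supp}\mu$. If the support is an interval with right endpoint $\lambda_+$, there is one solution for $\alpha>\alpha_{\rm s}=1/G(\lambda_+)$ and none for $\alpha<\alpha_{\rm s}$. Fix a compact neighborhood $\mathcal K$ of the support containing no $z_\ell$. We extend $\phi$ from the support to a positive continuous function on $\R$ that equals $1$ outside $\mathcal K$.

\paragraph{Non-Gaussian component analysis.} Call a pair $(Y,Z)$ of real random variables \emph{moment-matched} if $Z=\sqrt{1-\varsigma}\,Z_0+\sqrt\varsigma\,N$ for some $\varsigma\in(0,1)$, where $N$ is independent of $(Y,Z_0)$, the variable $Z_0$ is sub-Gaussian, and
\[
\E\{Z_0\mid Y\}=0,\qquad \E\{Z_0^2\mid Y\}=1 .
\]
Let $w$ be uniform on the unit sphere of $\R^d$. Given $w$, an NGCA sample is a pair $(Y,\ Zw+(I-ww^\T)g)$, with $g\sim\N(0,I_d)$ independent of $(Y,Z)$.

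\begin{conjecture}\label{conj}
Fix a moment-matched pair, and let the number of i.i.d.\ samples grow proportionally to $d$. If an algorithm running in time $e^{o(d)}$ outputs a unit vector $\hat w$, then $\langle\hat w,w\rangle\to0$.
\end{conjecture}

The hardness of moment-matched NGCA, and of the closely related single-index models, is supported by statistical query \cite{DKS17,DIKR25}, low-degree \cite{DPLB24} and sum-of-squares \cite{DKPP24} lower bounds. Appendix \ref{app:aux} recalls the standard calculation that supports the exponential running time. Known lattice attacks \cite{DK22,ZSWB22} need almost noiseless discrete data, and do not apply for fixed $\varsigma>0$.

\section{Optimality of Approximate Message Passing}

\subsection{Symmetric Square Matrices}

Set $\Phi=\phi(\Lambda)$ and define
\begin{equation}\label{eq:AB}
\lmmse(\rho)=\E\Big\{\frac1{\Phi+\rho}\Big\},\qquad \cA(s)=\frac1{\mmse(s)}-1-s,\qquad \cB(\rho)=\frac1{\lmmse(\rho)}-1-\rho .
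\end{equation}
The \emph{state evolution} is the recursion
\begin{equation}\label{eq:SE}
s_0=0,\qquad \rho_k=\cA(s_k),\qquad s_{k+1}=\cB(\rho_k).
\end{equation}
This is the recursion of \cite{DLM24} in different variables. It increases to the smallest fixed point $s_{\rm AMP}$ of $\cB\circ\cA$.

Let $u_{\rm PCA}=\sum_\ell\sqrt{n\pi_\ell}\,o_{(\ell)}$, where $o_{(\ell)}$ is the eigenvector of $X$ whose eigenvalue is closest to $z_\ell$. Starting from $y^0=0$, the algorithm computes
\begin{equation}\label{eq:AMP}
\hat u^k=\eta_{s_k}(y^k),\qquad p^k=\frac{\hat u^k}{\mmse(s_k)}-y^k,\qquad y^{k+1}=\frac{(\phi(X)+\rho_kI)^{-1}(u_{\rm PCA}+p^k)}{\lmmse(\rho_k)}-p^k .
\end{equation}
For a centered prior, $y^1$ is a multiple of the PCA estimate.

\begin{proposition}\label{prop:ach}
Assume that w.h.p.\ all eigenvalues of $W$ lie within $o(1)$ of $\operatorname{supp}\mu$, and that the signs are such that $\langle o_{(\ell)},u\rangle\ge0$. Then, for every $k$, both $\frac1n\langle\hat u^k,u\rangle$ and $\frac1n\|\hat u^k\|^2$ converge to $1-\mmse(s_k)$.
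\end{proposition}

The sign convention is the one of \cite{MV21}, and a random guess meets it with constant probability. Our main result is the matching lower bound. Let
\begin{equation}\label{eq:star}
s_*=\inf\{s\ge0:\ \cB(\cA(s))<s\},\qquad q_*=1-\mmse(s_*).
\end{equation}
We have $s_*=s_{\rm AMP}$ unless the graph of $\cB\circ\cA$ is tangent to the diagonal at $s_{\rm AMP}$; see Appendix \ref{app:fp}.

\begin{theorem}\label{thm:square}
Consider the model \eqref{eq:model} under the assumptions of Section 2, and suppose that Conjecture \ref{conj} holds. Let $\hat M\ne0$ be a symmetric matrix computed from $X$ in time $e^{o(n)}$. Then, for every $\epsilon>0$,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\mathbb P\Big(\frac{|u^\T\hat Mu|}{n\|\hat M\|_F}\ge q_*+\epsilon\Big)=0 .
\end{equation}
Consequently, w.h.p., $\frac1{n^2}\|\hat M-uu^\T\|_F^2\ge1-q_*^2-\epsilon$, and every vector $\hat u$ computed in time $e^{o(n)}$ satisfies $\langle\hat u,u\rangle^2\le(q_*+\epsilon)\|\hat u\|^2\|u\|^2$.
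\end{theorem}

When $s_*=s_{\rm AMP}$, Proposition \ref{prop:ach} shows that $\hat u^k$ and $\hat u^k(\hat u^k)^\T$ attain these bounds as $k\to\infty$. Section \ref{sec:sketch} outlines the proof, which is carried out in Appendix \ref{app:main}.

\paragraph{Assumptions of the theorem.} The reduction takes subexponential rather than polynomial time. We therefore need the exponential form of the conjecture, even to exclude polynomial-time estimators. For given $\epsilon$, it is used for only one pair $(Y,Z)$, namely \eqref{eq:Z}, and one sample ratio.

Trace ensembles are a natural choice for a lower bound, since the joint law of the noise eigenvalues has to be specified. (If they were known exactly, the spectrum of $X$ would reveal every $|\langle o_j,u\rangle|$.) The theorem also limits any estimator that is meant to work for all rotationally invariant noises with limiting spectrum $\mu$. We do not treat values of $\alpha$ violating \eqref{eq:phi}, or the rectangular model of \cite{MV21}. At a tangency the bound holds but may not be attained.

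\paragraph{Optimality of the PCA threshold.} If $\E U=0$ and \eqref{eq:nu} has no atoms, then $\cA(0)=\cB(0)=\cA'(0)=0$, so $q_*=0$. Hence, for a connected spectrum and $\alpha<\alpha_{\rm s}$, no subexponential-time estimator is correlated with $u$, however structured the fixed centered prior is.

\subsection{Linear Regression}

Now let
\begin{equation}\label{eq:reg}
b=Au+\varepsilon\in\R^{m},\qquad \varepsilon\sim\N(0,I_m),\qquad m=O(n),
\end{equation}
with $A,u,\varepsilon$ independent. We assume that $AO$ has the law of $A$ for every orthogonal $O$, that $\|A\|$ is bounded by a constant w.h.p., and that the spectral distribution of $A^\T A$ converges to the law of a variable $L$. With $\Phi=1+L$, the recursion \eqref{eq:SE} is the state evolution of Bayes-optimal Vector AMP \cite{RSF19}, whose limiting error is $\mmse(s_{\rm AMP})$.

\begin{theorem}\label{thm:reg}
Consider the model \eqref{eq:reg}, define $s_*$ by \eqref{eq:star} with $\Phi=1+L$, and suppose that Conjecture \ref{conj} holds. For every $\epsilon>0$, every estimator $\hat u$ computed from $(A,b)$ in time $e^{o(n)}$ satisfies $\frac1n\|\hat u-u\|^2\ge\mmse(s_*)-\epsilon$ w.h.p.
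\end{theorem}

The proof is in Appendix \ref{app:reg}.

\section{Proof Sketch}\label{sec:sketch}

Write $X=O^\T\diag(\lambda)O$. Given the eigenvalues and the outlying coordinates of $Ou$, the vector $Ou$ is close to a Gaussian vector. Apart from sending $u$ to this vector, $O$ is uniformly random. We call such a matrix a \emph{link}. The reduction has to build a link from NGCA samples.

\paragraph{First phase.} We run an auxiliary AMP with a little side information until it is near a stable fixed point. It yields a Gaussian observation $y$ of $u$. Conditionally on its iterates, $O$ links finitely many known vectors and, up to a small error, one unknown pair $r\mapsto r'$. The residual $r=u-\eta_s(y)$ has independent centered entries with variances $D=\diag(\eta_s'(y))$, and $r'\sim\N(0,C)$. In terms of the limiting spectra $\mathsf D,\mathsf C$ of these matrices, stability reads
\begin{equation}\label{eq:stab}
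\chi(\mathsf D)\,\chi(\mathsf C)<1 .
\end{equation}
We take $y$ as the NGCA labels, and a noisy standardized version of $r$ as the hidden coordinates.

\paragraph{Second phase.} Suppose first that $D$ is constant on a few large blocks, and ignore the added noise. Draw a Haar matrix $O_0$. If $r$ were Gaussian, its posterior given $O_0$ would be close to $\N(0,\Sigma)$, where
\[
\Sigma^{-1}=D^{-1}+O_0^\T C^{-1}O_0-I/\E\mathsf D .
\]
Condition \eqref{eq:stab} makes $\Sigma$ bounded, with the same block traces as $D$. We can therefore sample a matrix $F$ that has exactly the block Gram matrices of the NGCA sample matrix $Q$, and such that $D^{1/2}Fw$ is close to $\N(0,\Sigma)$ for the unknown $w$. Some block rotation $T$ satisfies $TQ=F$, and we output $O_0T$. The Gaussian part of $Q$ randomizes $T$ in all directions except those of the blocks of $r$, so the output is close to the required link.

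In reality $D$ varies continuously. Rounding it would not do, because the rounding error would be tied to the sample ratio of the NGCA instance. We cancel this error by mixing each sample with an auxiliary one, whose variance along the hidden direction is slightly different from $1$.

\paragraph{Conclusion.} The simulated rotation can be coupled to a true one within an arbitrarily small constant in Frobenius norm, while the NGCA problem stays fixed. An arbitrary estimator may be sensitive to this error. We therefore run it on $e^{o(n)}$ random perturbations of the simulated matrix, and show that one run succeeds. An estimate better than $q_*$ is correlated with $r$, and so it reveals a vector correlated with $w$.

\appendix

\section{Haar Rotations and Free Probability}

For vectors, $a\approx b$ means $\|a-b\|/\sqrt n\to0$. For orthogonal matrices, $O\approx O'$ means $\|O-O'\|_F\to0$. Haar measure refers to $\SO(n)$. We enlarge the probability space freely. A new variable that is coupled to some old ones is always drawn conditionally independently of the rest. Lemmas stated for deterministic parameters are applied to random ones by conditioning.

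\subsection{Links}

For $F$ of full column rank, let $\pol(F)=F(F^\T F)^{-1/2}$. For $F,F'\in\R^{n\times k}$ with $k\le n-2$, the \emph{link} from $F$ to $F'$ is the uniform law on $\{O\in\SO(n):O\pol(F)=\pol(F')\}$. It is the only law on this set that is invariant under right multiplication by the rotations fixing $F$.

Now let $k$ be fixed. Call $F,F'$ \emph{matched} if $F^\T F/n$ and $F'^\T F'/n$ converge to the same deterministic invertible matrix. For matched frames that are measurable with respect to a $\sigma$-field $\cF$, we write
\[
O\sim[F\to F']\quad\text{given }\cF
\]
if $O\approx O^\circ$ for some $O^\circ$ whose conditional law given $\cF$ is the link. In that case $OF\approx F'$ column by column. A vector $a$ is \emph{new} for $F$ if $F^\T a/n\to0$ and $\|a\|^2/n\to1$.

\begin{lemma}[Operations on links]\label{lem:link}
\begin{enumerate}
\item[(a)] For any $k\le n-2$, if $\pol(F)$ and $\pol(F')$ are each moved by at most $\delta<1/2$ in Frobenius norm, the old and new links can be coupled within $8\delta$. In particular, the relation $O\sim[F\to F']$ is preserved by $\cF$-measurable changes of size $o(\sqrt n)$ in the columns, and by replacing $(F,F')$ with $(FM,F'M)$ for a fixed invertible $M$.
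\item[(b)] Let $O\sim[F\to F']$ given $\cF$, and let $a$ be $\cF$-measurable and new for $F$. There is $g\sim\N(0,I)$, independent of $\cF$, such that $O\sim[F,a\to F',g]$ given $(\cF,g)$.
\item[(c)] In the same setting, let $a'$ be $\cF$-measurable and new for $F'$. Let $R$ be the planar rotation taking the direction of $Oa$ to that of $a'$. Then $RO\sim[F,a\to F',a']$ given $\cF$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $E,E_1$ be isometries at distance at most $\delta$, and put $J=E_1E^\T+(I-E_1E_1^\T)(I-EE^\T)$. Then $\|J-I\|_F\le2\delta$. The matrix $J$ maps $E$ to $E_1$ and $E^\perp$ to $E_1^\perp$, so $\pol(J)E=E_1$. Since $\pol(J)$ is the orthogonal matrix nearest to $J$, it lies within $4\delta$ of $I$, and hence in $\SO(n)$. Multiply the link by such a rotation on each side. For the last claim, $\pol(FM)=\pol(F)\pol((F^\T F)^{1/2}M)$, and the second factor has the same limit for $F$ and $F'$.

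By (a), we may assume in (b) and (c) that $a\perp F$ and $a'\perp F'$ exactly.

(b) The direction of $O^\circ a$ is uniform in $F'^\perp$, so it can be realized as the direction of the projection of a standard Gaussian $g$ onto $F'^\perp$. Given $g$, the matrix $O^\circ$ is the link of the extended frames. The projection of $g$ is $\approx g$.

(c) If $R$ is formed from $O^\circ$, it fixes $F'$. The matrix $RO^\circ$ then satisfies the required constraints, and its law is invariant under right multiplication by rotations fixing $[F,a]$. So it is the link. Finally, $\langle O^\circ a,a'\rangle/n\to0$, and a planar rotation is a Lipschitz function of two unit vectors that are far from antipodal. Hence the approximations change $R$ by $o(1)$.
\end{proof}

Note that the operation in (c) can be performed without knowing $F$ or $F'$.

\subsection{From Densities to Couplings}

Let $\mathsf P_0$ be the law of $(g/\sqrt n,O)$, with $g$ a standard Gaussian vector of any dimension and $O$ an independent Haar matrix. For the Euclidean and Frobenius distances, every law $\mathsf Q_0$ satisfies
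\begin{equation}\label{eq:T2}
W_2^2(\mathsf Q_0,\mathsf P_0)\le\frac{K_0}n\,\mathrm{KL}(\mathsf Q_0\|\mathsf P_0)
\end{equation}
with an absolute constant $K_0$. This follows from \cite{Tal96,OV00}, because the Ricci curvature of $\SO(n)$ is of order $n$.

\begin{lemma}\label{lem:T2}
Let $\mathsf P$ be the image of $\mathsf P_0$ under a map that, w.h.p., is $K$-Lipschitz on the ball of radius $1/K$ around $(g/\sqrt n,O)$. If $d\mathsf Q/d\mathsf P\le e^{o(n)}$ on an event of $\mathsf Q$-probability $1-o(1)$, then $\mathsf Q$ and $\mathsf P$ can be coupled so that their distance tends to $0$.
\end{lemma}

\begin{proof}
Condition $\mathsf Q$ on the event and pull its density back through the map. This gives a law $\mathsf Q_0$ with $\mathrm{KL}(\mathsf Q_0\|\mathsf P_0)=o(n)$. Apply \eqref{eq:T2} and push the coupling forward.
\end{proof}

We will also use that the direction of an $\N(0,C)$ vector in $\R^n$ has density
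\begin{equation}\label{eq:acg}
\det(C)^{-1/2}(x^\T C^{-1}x)^{-n/2}
\end{equation}
with respect to the uniform law on the unit sphere.

\subsection{The Gaussian Posterior of a Stable Link}

\begin{lemma}\label{lem:free}
Let $D,C$ be symmetric $n\times n$ matrices with spectra in a fixed compact subset of $(0,\infty)$ and limiting spectral laws $\mathsf D,\mathsf C$. Assume that $D$ is a convergent scalar on each of finitely many coordinate blocks, whose relative sizes converge. Assume also that $\E\mathsf D=\E\mathsf C=e$ and that \eqref{eq:stab} holds. Then, viewing $\mathsf D,\mathsf C$ as free variables,
\[
\mathsf S:=\mathsf D^{-1}+\mathsf C^{-1}-1/e\ \ge\ c\quad\text{for some }c>0,
\]
and this first claim does not use the blocks. For $O$ Haar, let $\Sigma^{-1}$ be obtained from $D^{-1}+O^\T C^{-1}O-I/e$ by raising all eigenvalues below $c$ to $c$. Given $O$, let $f\sim\N(0,\Sigma)$. Then:
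\begin{enumerate}
\item[(i)] $\tr(\Pi\Sigma)-\tr(\Pi D)\to0$ for the projection $\Pi$ onto any block;
\item[(ii)] there are independent $f^\star\approx f$ and $t'\sim\N(0,C)$ with $O\sim[f^\star\to t']$ given $(f^\star,t')$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, take $e=1$. Work in a tracial von Neumann algebra, with trace $\varphi$, in which $\mathsf C$ is free from the algebra $\mathcal D$ generated by $\mathsf D$ and the block projections. With $\mathsf a=\mathsf D-1$ and $\mathsf b=\mathsf C-1$, we have
\begin{equation}\label{eq:factor}
\mathsf S=\mathsf D^{-1}(1-\mathsf a\mathsf b)\,\mathsf C^{-1}.
\end{equation}
The product of two free centered elements has spectral radius $\|\mathsf a\|_2\|\mathsf b\|_2$ \cite[Proposition 4.1]{HL00}, which is less than $1$ by \eqref{eq:stab}. So $\mathsf S$ is invertible. It remains self-adjoint and invertible when $\mathsf C$ is replaced by $1+\theta\mathsf b$ with $\theta\in[0,1]$, and it equals $\mathsf D^{-1}$ at $\theta=0$. Hence $\mathsf S\ge c>0$.

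For $\mathsf x\in\mathcal D$, freeness gives $\varphi(\mathsf x\mathsf b(\mathsf a\mathsf b)^k)=0$ for all $k\ge0$, as one sees by centering $\mathsf x$. Replacing $\mathsf x$ by $\mathsf x\mathsf a$ gives $\varphi(\mathsf x(\mathsf a\mathsf b)^k)=0$ for $k\ge1$. Since $\mathsf S^{-1}=(1+\mathsf b)\sum_{k\ge0}(\mathsf a\mathsf b)^k\,\mathsf D$, it follows that
\begin{equation}\label{eq:traces}
\varphi(\mathsf x\mathsf S^{-1})=\varphi(\mathsf x\mathsf D),\qquad \varphi(\mathsf C^{-1}\mathsf S^{-1})=1 .
\end{equation}
The Fuglede--Kadison determinant is multiplicative \cite{FK52}, and its logarithm at $1-\mathsf a\mathsf b$ is $-\mathrm{Re}\sum_{k\ge1}\varphi((\mathsf a\mathsf b)^k)/k=0$. Thus \eqref{eq:factor} gives
\begin{equation}\label{eq:det}
\varphi(\log\mathsf S)+\varphi(\log\mathsf D)+\varphi(\log\mathsf C)=0 .
\end{equation}
By asymptotic freeness \cite{CS06} and polynomial approximation of $\max(\cdot,c)^{-1}$ and $\log\max(\cdot,c)$, the identities \eqref{eq:traces} and \eqref{eq:det} hold for the matrices up to $o(1)$, with $\Sigma$ in place of $\mathsf S^{-1}$. This proves (i).

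For (ii), let $\mathsf Q$ be the law of $(f/\sqrt n,O)$. Let $\mathsf P$ be the law obtained when $f\sim\N(0,D)$ and $O$ is the link from $f$ to an independent $t'\sim\N(0,C)$. By \eqref{eq:acg},
\[
\frac2n\log\frac{d\mathsf Q}{d\mathsf P}=\frac1n\log\frac{\det D\det C}{\det\Sigma}-\frac{f^\T\Sigma^{-1}f}n+\frac{f^\T D^{-1}f}n+\log\frac{f^\T O^\T C^{-1}Of}{\|f\|^2}.
\]
Under $\mathsf Q$, each of the four quadratic forms divided by $n$ tends to $1$, by \eqref{eq:traces}. The first term tends to $0$ by \eqref{eq:det}. The construction in Lemma \ref{lem:link}(c), with $F$ empty, represents $\mathsf P$ as required in Lemma \ref{lem:T2}. That lemma gives (ii).
\end{proof}

\section{Proof of Theorem \ref{thm:square}}\label{app:main}

Appendix \ref{app:channel} isolates the two properties of the model that we use, and Appendix \ref{app:fp} selects a stable fixed point. The first phase is in Appendix \ref{app:first}, and the second in Appendices \ref{app:frames} and \ref{app:second}. Appendix \ref{app:smooth} makes an arbitrary estimator tolerate small errors, and Appendix \ref{app:end} concludes.

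\subsection{Haar Channels}\label{app:channel}

A \emph{Haar channel} is a joint law of the signal $u$ and of data $(\xi,O)$ of the following form. The law of $\xi$ given $u$ depends only on $\|u\|$. Given $(u,\xi)$, the matrix $O$ has density proportional to $\exp L_\xi(Ou)$ with respect to Haar measure. Moreover, for a constant $K$:
\begin{itemize}
\item[(H1)] W.h.p., $L_\xi$ is $K\sqrt n$-Lipschitz on the ball of radius $2\sqrt n$.
\item[(H2)] There are a vector $\bar v$ and a matrix $K^{-1}I\preceq C_0\preceq KI$, both functions of $(\xi,Ou)$, such that the spectral law of $C_0^{-1}$ converges to that of a variable $\Phi$, and
\[
Ou\approx v:=\bar v+C_0^{1/2}g,\qquad g\sim\N(0,I)\text{ independent of }(u,\xi,\bar v,C_0).
\]
\end{itemize}

\begin{proposition}\label{prop:gen}
For a Haar channel, define $q_*$ by \eqref{eq:AB} and \eqref{eq:star}. Under Conjecture \ref{conj}, the bound \eqref{eq:main} holds for every $\hat M$ computed from $(\xi,O)$ in time $e^{o(n)}$.
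\end{proposition}

The next lemma gives \eqref{eq:main} for the model \eqref{eq:model}. The other two claims of Theorem \ref{thm:square} follow from $\|\hat M-uu^\T\|_F^2\ge\|u\|^4-(u^\T\hat Mu)^2/\|\hat M\|_F^2$ and from the choice $\hat M=\hat u\hat u^\T$.

\begin{lemma}\label{lem:channel}
Write $X=O^\T\diag(\lambda)O$, with the signs of the eigenvectors uniform subject to $\det O=1$. Then $(\lambda,O)$ is a Haar channel with $\Phi=\phi(\Lambda)$.
\end{lemma}

\begin{proof}
By rotational invariance, the model has the required form with
\[
L_\lambda(x)=-\frac n2\Big[\Tr V\Big(\diag(\lambda)-\frac\alpha nxx^\T\Big)-\Tr V(\diag(\lambda))\Big].
\]
For symmetric matrices with spectra in a given interval, $|\Tr V(M)-\Tr V(M')|$ is at most the supremum of $|V'|$ on that interval times the nuclear norm of $M-M'$. This gives (H1).

For (H2), let $J=\{j:\lambda_j\in\mathcal K\}$. By interlacing, the empirical law of $\lambda$ tends to $\mu$, so $|J|/n\to1$. Let $\bar v$ equal $Ou$ outside $J$ and $0$ on $J$, and let $C_0=\diag(1/\phi(\lambda_j))$. Condition on $(u,\lambda,\bar v)$, which fixes the norm of $(Ou)_J$. Let $\mathsf Q$ be the law of the direction $x$ of $(Ou)_J$, and $\mathsf P$ the law of the direction of $(C_0^{1/2}g)_J$. Under both laws, $\nu_x=\sum_{j\in J}x_j^2\delta_{\lambda_j}$ converges to the normalization of $\mu/\phi$. For $\mathsf Q$ this is \eqref{eq:nu}, and for $\mathsf P$ it is the law of large numbers.

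Up to an additive constant, $\frac1n\log(d\mathsf Q/d\mathsf P)$ is a function of $\nu_x$ that is weakly continuous, uniformly in $n$. For the factor \eqref{eq:acg} this is clear. For polynomial $V$, expanding the trace shows that $L_\lambda/n$ is a polynomial with bounded coefficients in finitely many moments of $\nu_x$. For general $V$, approximate $V'$ uniformly by polynomials and use the trace inequality above.

Hence there is a set of probability $1-o(1)$ under both laws on which $d\mathsf Q/d\mathsf P$ varies by a factor $e^{o(n)}$. On this set the density is at most $e^{o(n)}$, so Lemma \ref{lem:T2} couples the two directions. The squared norms of $(Ou)_J$ and $(C_0^{1/2}g)_J$, divided by $n$, both tend to $\E\{1/\Phi\}$. The coordinates of $C_0^{1/2}g$ outside $J$ are negligible.
\end{proof}

\subsection{A Stable Fixed Point of State Evolution}\label{app:fp}

We have $\mmse'(s)=-\E\{\Var(U\mid Y_s)^2\}$ for $s\ge0$ \cite{GWSV11}. Therefore
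\begin{equation}\label{eq:slopes}
\cA'(s)=\chi(\mathsf D),\quad \cB'(\rho)=\chi(\mathsf C),\qquad\text{where }\ \mathsf D=\Var(U\mid Y_s),\quad \mathsf C=\frac1{\Phi+\rho}.
\end{equation}
So $\cA$ and $\cB$ are non-decreasing. They are non-negative because $\Var(U)\le1$ and, by (H2), $\E\{1/\Phi\}\le1$. Jensen's inequality gives $\cB\le\E\Phi-1$, so $s_*<\infty$. The slope of $\cB\circ\cA$ at $s_{\rm AMP}$ is at most $1$ if $s_{\rm AMP}>0$, and it is $0$ if $s_{\rm AMP}=0$. When it is less than $1$, we get $s_*=s_{\rm AMP}$.

For $\sigma\ge0$, consider the recursion with side information
\begin{equation}\label{eq:SEsigma}
s_0=\sigma,\qquad \rho_k=\sigma+\cA(s_k),\qquad s_{k+1}=\sigma+\cB(\rho_k).
\end{equation}
It increases to its smallest fixed point $(s(\sigma),\rho(\sigma))$, at which $\mmse(s(\sigma))=\lmmse(\rho(\sigma))$.

\begin{lemma}\label{lem:fp}
For every $\epsilon>0$, there is $\sigma>0$ such that $1-\mmse(s(\sigma))\le q_*+\epsilon/4$ and \eqref{eq:stab} holds at $(s(\sigma),\rho(\sigma))$.
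\end{lemma}

\begin{proof}
If $\cB(\cA(s'))<s'$, then $\sigma+\cB(\sigma+\cA(s'))<s'$ for small $\sigma$, and so $s(\sigma)\le s'$. Thus $\limsup_{\sigma\downarrow0}s(\sigma)\le s_*$. The function $s(\sigma)$ is non-decreasing, hence differentiable almost everywhere. At such a point, differentiating the fixed point equation gives $(1-\cA'\cB')\,ds/d\sigma=1+\cB'>0$. So $\cA'\cB'<1$, which is \eqref{eq:stab} by \eqref{eq:slopes}.
\end{proof}

\subsection{Analysis of the First Phase}\label{app:first}

We condition on $(\xi,\bar v,C_0)$ throughout, and use only that $u$ and $v$ are independent and that $O\sim[u\to v]$. Consider the observation processes $y_s=su+\beta_s$ and $y'_\rho=\rho v+\beta'_\rho$, where $\beta,\beta'$ are independent standard Brownian motions in $\R^n$. They are needed only at finitely many times. The posterior means are
\[
m_s=\eta_s(y_s),\qquad m'_\rho=(C_0^{-1}+\rho I)^{-1}(C_0^{-1}\bar v+y'_\rho).
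\]
At the fixed point $(s,\rho)=(s(\sigma),\rho(\sigma))$, define
\begin{equation}\label{eq:res}
y=y_s,\qquad r=u-m_s,\qquad r'=v-m'_\rho,\qquad C=(C_0^{-1}+\rho I)^{-1},\qquad e=\mmse(s)=\lmmse(\rho).
\end{equation}
The vector $r'\sim\N(0,C)$ is independent of $u$ and of both observation histories.

\begin{lemma}\label{lem:first}
For every $\delta>0$, one can construct the two processes jointly with $O$, together with matrices $H,H'$ having a fixed number of columns, so that the following holds. The matrix $H$ is an explicit function of $(y_{s'})_{s'\le s}$, and $H'$ of $(y'_{\rho'})_{\rho'\le\rho}$. The columns of $[r,H]$ are asymptotically orthogonal. There is $O^\dagger\sim[r,H\to r',H']$, given $u$, $v$ and both histories, with $\|O-O^\dagger\|_F\le\delta$ w.h.p.
\end{lemma}

\begin{proof}
We proceed by half-steps. The state consists of the current times $\bar s,\bar\rho$, a number $\bar e>0$, and matrices $H,H'$ whose column sums are denoted by $h,h'$. We maintain the following properties:
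\begin{itemize}
\item $H$ and $H'$ are functions of the respective histories up to times $\bar s$ and $\bar\rho$;
\item $O\sim[u,H\to v,H']$ given $u$, $v$ and these histories;
\item the columns of $[u-h,H]$ are asymptotically orthogonal, and $\|u-h\|^2/n\to\bar e$;
\item $1/\bar e=1+\bar s-\sigma+\bar\rho$.
\end{itemize}
Initially $\bar s=\sigma$, $\bar\rho=0$, $\bar e=1$, the matrices $H,H'$ are empty, and $y_\sigma$ is drawn with independent noise.

For a half-step on the side of $u$, put $a=m_{\bar s}-h$ and $e_+=\mmse(\bar s)$. Given the history of $y$, the entries of $u-m_{\bar s}$ are independent and centered, with bounded variances. So this vector is asymptotically orthogonal to $a$ and to $H$. It follows that
\[
H^\T a/n\to0,\qquad \|a\|^2/n\to\bar e-e_+,\qquad \langle a,u-h\rangle/n\to\bar e-e_+ .
\]
Let $\Delta=1/e_+-1/\bar e\ge0$. If $\Delta=0$, then $a\approx0$ and we do nothing. Otherwise
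\[
a=e_+\big(\Delta\,(u-h)+\sqrt\Delta\,a^\perp\big),
\]
where $a^\perp$ is new for $[u,H]$. By Lemma \ref{lem:link}(b), $a^\perp$ is linked to a fresh standard Gaussian vector $g'$. Use it to define the next observation, $y'_{\bar\rho+\Delta}=y'_{\bar\rho}+\Delta v+\sqrt\Delta\,g'$. By Lemma \ref{lem:link}(a), the vector $a$ is then linked to
\begin{equation}\label{eq:incr}
a'=e_+\big(y'_{\bar\rho+\Delta}-y'_{\bar\rho}-\Delta h'\big).
\end{equation}
Append $a$ to $H$ and $a'$ to $H'$, and replace $(\bar\rho,\bar e)$ by $(\bar\rho+\Delta,e_+)$. All four properties persist.

A half-step on the side of $v$ is symmetric. It uses $O^\T$, the vector $m'_{\bar\rho}-h'$ and $e_+=\lmmse(\bar\rho)$, and it advances $\bar s$. If the two kinds alternate, the fourth property shows that the times follow \eqref{eq:SEsigma}.

Stop after the half-step that uses $m_{s_k}$, so that $\bar e=\mmse(s_k)$. Extend the processes to times $s$ and $\rho$ with independent noise. The vectors $r$ and $r'$ are asymptotically orthogonal to $H$ and $H'$ respectively, and their squared norms divided by $n$ tend to $e$. By Pythagoras' theorem, $\|u-h-r\|^2/n$ and $\|v-h'-r'\|^2/n$ both tend to $\bar e-e$. So replacing $(u-h,v-h')$ by $(r,r')$ moves each polar factor by at most $2\sqrt{(\bar e-e)/e}+o(1)$. This is small for large $k$, and Lemma \ref{lem:link}(a) completes the proof.
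\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ach}]
Run the construction above with $\sigma=0$. Equation \eqref{eq:incr} says that a half-step on the side of $u$ increases $y'$ and $h'/\bar e$ by the same vector. Likewise, a half-step on the side of $v$ increases $y$ and $h/\bar e$ by the same vector. Since $Oh\approx h'$, we have $y_{\bar s}+O^\T y'_{\bar\rho}\approx h/\bar e$ at all times. Thus
\[
O^\T y'_{\rho_k}\approx\frac{m_{s_k}}{\mmse(s_k)}-y_{s_k},\qquad y_{s_{k+1}}\approx\frac{O^\T m'_{\rho_k}}{\lmmse(\rho_k)}-O^\T y'_{\rho_k}.
\]
The eigenvalues of $X$ outside $\mathcal K$ solve $\frac\alpha nu^\T(zI-W)^{-1}u=1$. So w.h.p.\ there is exactly one near each $z_\ell$, and there are no others. By \eqref{eq:nu}, $O^\T C_0^{-1}\bar v=O^\T\bar v\approx u_{\rm PCA}$. The last display is therefore the iteration \eqref{eq:AMP}. Since $\eta_{s_k}$ is Lipschitz, induction gives $y^k\approx y_{s_k}$, and the law of large numbers gives the claim.
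\end{proof}

\subsection{Frames with Prescribed Gram Matrices}\label{app:frames}

For a partition of the rows into blocks of sizes $n_1,\dots,n_p$, a subscript $(j)$ selects the rows in block $j$.

\begin{lemma}\label{lem:frame}
For each $K\ge1$, there is $\gamma_K>0$, not depending on $p$, with the following property. Let $p$ be fixed, $n_j\ge n/(2p)$ and $d\le\gamma_K\min_jn_j$. Let $K^{-1}I\preceq\Sigma\preceq KI$, and suppose that the average diagonal entry of $\Sigma$ in each block tends to $1$. Let $\Gamma_j$ be symmetric $d\times d$ matrices with $\|\Gamma_j-I\|\le1/(8K)$. Then one can sample in polynomial time a matrix $F\in\R^{n\times d}$ such that:
\begin{enumerate}
\item[(i)] w.h.p., $F_{(j)}^\T F_{(j)}=n_j\Gamma_j$ for all $j$;
\item[(ii)] for any deterministic unit vector $w$ with $w^\T\Gamma_jw\to1$ for all $j$, there is $f\sim\N(0,\Sigma)$ with $Fw\approx f$;
\item[(iii)] for fixed internal randomness, w.h.p.\ $F/\sqrt n$ is an $O(1)$-Lipschitz function of $(\Gamma_j)$ in Frobenius norm.
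\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta=1/(2K)$. Draw $F^1$ with i.i.d.\ $\N(0,\Sigma-\theta I)$ columns and, independently, $\Xi$ with i.i.d.\ $\N(0,\theta)$ entries. Put $F^0=F^1+\Xi$. Let $\Pi_j$ be the projection onto the column span of $F^1_{(j)}$, and set
\[
A_j=\Pi_jF^0_{(j)},\qquad B_j=(I-\Pi_j)\Xi_{(j)},\qquad F_{(j)}=A_j+\pol(B_j)\big(n_j\Gamma_j-A_j^\T A_j\big)^{1/2}.
\]
We have $A_j^\T A_j=F^{0\T}_{(j)}F^0_{(j)}-B_j^\T B_j$. By Bernstein's inequality and a net argument, these two Gram matrices divided by $n_j$ are w.h.p.\ within $O(K\sqrt{\gamma_K})$ of $I$ and of $\theta I$. For small $\gamma_K$, the matrix under the square root is therefore at least $n_jI/(4K)$. This gives (iii), and it gives (i) because $A_j^\T B_j=0$.

Given $F^1$ and all the $A_j$, the frames $\pol(B_j)$ are independent and uniform in the kernels of the $\Pi_j$. Hence $F_{(j)}w=A_jw+\ell_jx_j$, where the $x_j$ are independent uniform unit vectors in these kernels and $\ell_j^2=n_jw^\T\Gamma_jw-\|A_jw\|^2$. Put $f_{(j)}=A_jw+\ell_j'x_j$, where the $\ell_j'^2/\theta$ are independent chi-square variables with $n_j-d$ degrees of freedom. (If a square root is undefined, take $f=F^0w$.) Then $f$ has the law of $F^0w$, which is $\N(0,\Sigma)$. Finally,
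\[
\|F_{(j)}w-f_{(j)}\|^2\le|\ell_j^2-\ell_j'^2|=\big|n_jw^\T\Gamma_jw-\|f_{(j)}\|^2\big|=o(n).\qedhere
\]
\end{proof}

\subsection{Analysis of the Second Phase}\label{app:second}

Fix $\sigma$ as in Lemma \ref{lem:fp}, and keep the notation of \eqref{eq:slopes} and \eqref{eq:res}. For $\kappa>0$, the source of the reduction is the pair
\begin{equation}\label{eq:Z}
Y=Y_s,\qquad Z=\frac{U-\eta_s(Y)+\sqrt\kappa\,N'}{\sqrt{\eta_s'(Y)+\kappa}} .
\end{equation}
It is moment-matched because $\eta_s'$ is bounded. With $D=\diag(\eta_s'(y))$, a set of $n$ samples consists of the labels $y$ and the matrix
\begin{equation}\label{eq:Q}
Q=(D+\kappa I)^{-1/2}(r+\zeta)\,w^\T+Q_0(I-ww^\T)\in\R^{n\times d},
\end{equation}
where $\zeta\sim\N(0,\kappa I)$ and $Q_0$ is standard Gaussian.

\begin{proposition}\label{prop:second}
For every small enough $\kappa$, there are $\gamma>0$ and a polynomial-time algorithm with the following property. Given $C$ and $(y,Q)$ with $d=\lfloor\gamma n\rfloor$, it outputs $O_1\sim[r\to r']$ given $(u,y,r')$, for some $r'\sim\N(0,C)$ independent of $(u,y)$.
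\end{proposition}

\begin{proof}
\textbf{Choice of constants.} Let $\vartheta=e/(e+2\kappa)$ and $\tilde C=(C-2\kappa\vartheta I)/\vartheta^2$. Its limiting spectral law $\tilde{\mathsf C}$ has mean $e+2\kappa$. Take $\kappa$ so small that $\tilde C$ is bounded below and $\chi(\mathsf D)\chi(\tilde{\mathsf C})<1$.

Sort the coordinates by $D_{ii}$, and cut them into $p$ blocks whose sizes differ by at most one. Let $\bar D$ be obtained by averaging $D$ over each block, and let $\tilde D=\bar D+2\kappa I$. Its limiting law $\tilde{\mathsf D}$ has mean $e+2\kappa$ and satisfies $\chi(\tilde{\mathsf D})\le\chi(\mathsf D)$. So Lemma \ref{lem:free} applies to $(\tilde D,\tilde C)$. Let $O_0$ and $\Sigma$ be the Haar matrix and the covariance of that lemma.

The support of $\mathsf D$ is a bounded interval, since $\eta_s'$ is continuous and $Y$ has full support. Hence, w.h.p., the oscillation of $D$ on each block is at most $\omega_p$, where $\omega_p\to0$ as $p\to\infty$. In particular, $\tilde{\mathsf D}$ converges uniformly to $\mathsf D+2\kappa$, to which the first claim of Lemma \ref{lem:free} applies. So the constant $c$ can be chosen uniformly for large $p$. It follows that the spectrum of $\Sigma_1=\tilde D^{-1/2}\Sigma\tilde D^{-1/2}$ lies in $[1/K,K]$, with $K$ independent of $p$. By Lemma \ref{lem:free}(i), the block averages of its diagonal tend to $1$.

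Decrease $\gamma_K$ so that $3\sqrt{\gamma_K}\le1/(16K)$, and let $d'=\lfloor\gamma_Kn/(2p)\rfloor$. Put $\beta_i=(\bar D_{ii}-D_{ii})/\kappa$, so that $\sum_i\beta_i=0$. The oscillations of $D$ over the blocks add up to at most $\sup\eta_s'$. Thus, w.h.p.,
\begin{equation}\label{eq:beta}
\max_i|\beta_i|\le\frac{\omega_p}\kappa,\qquad \frac1{d'}\sum_i\beta_i^2\le\frac{3\,\omega_p\sup\eta_s'}{\gamma_K\kappa^2}.
\end{equation}
Fix $p$ so large that both bounds are below a small absolute constant. Then fix $\gamma$ so that $d\le\gamma_2d'$, where $\gamma_2$ is the constant of Lemma \ref{lem:frame} for $K=2$.

\medskip\noindent\textbf{Step 1: making the variance profile constant on blocks.} We compute a matrix $\tilde Q\in\R^{n\times d'}$ that is within $o(\sqrt n)$, in Frobenius norm, of
\begin{equation}\label{eq:Qstar}
Q^\star=\tilde D^{-1/2}\,t\,w^{\star\T}+Q_1(I-w^\star w^{\star\T}),\qquad t=r+\zeta+\zeta' .
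\end{equation}
Here $w^\star$ is a unit vector, $\zeta'\sim\N(0,\kappa I)$ is independent of $(u,y,\zeta)$, and $Q_1$ is standard Gaussian and independent of $(u,y,t,w^\star)$.

Draw a uniform unit vector $w^0\in\R^{d'}$ and a matrix $B\in\R^{n\times d'}$ with independent rows $B_i\sim\N(0,(I+\beta_iw^0w^{0\T})^{-1})$. Given $B$, the vector $w^0$ has density proportional to $\exp(-\frac{d'}2x^\T Mx)$, where $M=\frac1{d'}\sum_i\beta_iB_iB_i^\T$. The mean of $M$ given $w^0$ has norm at most $\frac2{d'}\sum_i\beta_i^2$. By Bernstein's inequality and a net argument, $M$ deviates from this mean by $O((\sum_i\beta_i^2/d')^{1/2}+\max_i|\beta_i|)$. So $\|M\|\le1/4$ w.h.p., by \eqref{eq:beta}.

Choose $\theta\in[3/4,5/4]$ such that $\Sigma_0=(M+\theta I)^{-1}$ has $\tr\Sigma_0=1$. By \eqref{eq:acg}, the density of the posterior of $w^0$ with respect to the direction of $\N(0,\Sigma_0)$ is proportional to $(\psi e^{-\psi})^{d'/2}$, where $\psi=x^\T\Sigma_0^{-1}x$. This is largest at $\psi=1$, and $\psi\to1$ under the Gaussian direction. Hence the density is at most $e^{o(n)}$, and Lemma \ref{lem:T2} couples the two laws.

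Apply Lemma \ref{lem:frame} in dimension $d'$, with one block, covariance $\Sigma_0$ and $\Gamma_1=I_d$. After division by $\sqrt{d'}$, it gives an isometry $E\in\R^{d'\times d}$. By part (ii) and the coupling above, $\|Ew-w^\star\|\to0$ for a vector $w^\star$ such that, given the input, $(B,w^\star)$ has the law of $(B,w^0)$. With a fresh standard Gaussian matrix $Q_2$, compute
\[
Q_3=QE^\T+Q_2(I-EE^\T),\qquad \tilde Q=\tilde D^{-1/2}\Big[(D+\kappa I)^{1/2}Q_3+(\kappa I+\bar D-D)^{1/2}B\Big].
\]
Given $(u,y,\zeta,w,B,E,w^\star)$, the matrix $Q_3$ has the form \eqref{eq:Q}, with $Ew$ in place of $w$. Define $Q^\star$ in the same way as $\tilde Q$, after applying to the rows of $Q_3$ the planar rotation from $Ew$ to $w^\star$. This changes the matrix by $o(\sqrt n)$, since $\|Q_3\|=O(\sqrt n)$. Orthogonally to $w^\star$, row $i$ of $Q^\star$ has variance
\[
\frac{(D_{ii}+\kappa)+(\kappa+\bar D_{ii}-D_{ii})}{\tilde D_{ii}}=1 .
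\]
Along $w^\star$, the entries of $\zeta'=(\kappa I+\bar D-D)^{1/2}Bw^\star$ have variance $\kappa(1+\beta_i)/(1+\beta_i)=\kappa$. This proves \eqref{eq:Qstar}.

\medskip\noindent\textbf{Step 2: alignment.} Apply Lemma \ref{lem:frame} with covariance $\Sigma_1$ and $\Gamma_j=\tilde Q_{(j)}^\T\tilde Q_{(j)}/n_j$ to obtain $F\in\R^{n\times d'}$. Draw $T_j\in\SO(n_j)$ from the link from $\tilde Q_{(j)}$ to $F_{(j)}$. The Gram matrices agree, so $T_j\tilde Q_{(j)}=F_{(j)}$. Output
\[
O_1=O_0T,\qquad T=\diag(T_1,\dots,T_p).
\]

The hypotheses of Lemma \ref{lem:frame} hold. Indeed, $\E\{t_i^2\mid y\}=D_{ii}+2\kappa$, so $w^{\star\T}\Gamma_jw^\star\to1$. By \eqref{eq:Qstar}, we also have $\|\Gamma_j-I\|\le3\sqrt{\gamma_K}+o(1)$. Replacing $\tilde Q$ by $Q^\star$ changes $F$ by $o(\sqrt n)$, by Lemma \ref{lem:frame}(iii). All blocks are well conditioned, so their polar factors change by $o(1)$, and so does $T$ by Lemma \ref{lem:link}(a). We may thus assume that $\tilde Q=Q^\star$.

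Since $T$ commutes with $\tilde D$, we have $Tt=\tilde D^{1/2}Fw^\star$. By Lemma \ref{lem:frame}(ii), $Tt\approx f$, where $f\sim\N(0,\Sigma)$ given $O_0$ and $(u,y,t,w^\star,Q^\star)$. Lemma \ref{lem:free}(ii) now provides $f^\star\approx f$, a vector $t'\sim\N(0,\tilde C)$ independent of $(u,y,t,f^\star)$, and $O^\star\approx O_0$ that is exactly the link from $f^\star$ to $t'$.

Condition on $u,y,t,w^\star$, the matrices $\Gamma_j$, and $O_0,F,f^\star,t',O^\star$. The last five depend on $Q_1$ only through the $\Gamma_j$. Hence the blocks $Q^\star_{(j)}$ are conditionally independent, and the law of each is invariant under the rotations fixing $t_{(j)}$. It follows that the $T_j$ are conditionally independent links between the single vectors $t_{(j)}$ and $(\tilde D^{1/2}Fw^\star)_{(j)}$.

By Lemma \ref{lem:link}(a), $T\approx T^\star$, where the blocks of $T^\star$ are conditionally independent links from $t_{(j)}$ to $f^\star_{(j)}$. Given $(u,y,t,f^\star)$, the matrix $T^\star$ is therefore independent of $(t',O^\star)$. So, given also $(t',T^\star)$, the product $O^\star T^\star$ is the link from $T^{\star\T}f^\star\approx t$ to $t'$. We conclude that
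\[
O_1\sim[t\to t']\quad\text{given }(u,y,t,t').
\]

\medskip\noindent\textbf{Step 3: removing the added noise.} Let $O^\circ\approx O_1$ be the exact link from $t$ to $t'$. The noise $t-r$ is isotropic and independent of $(u,y,t')$. Thus, given $(u,y)$, the law of $O^\circ$ is invariant under right multiplication by the rotations fixing $r$. Given also $O^\circ r$, it is the link from $r$ to $O^\circ r$.

The vector $(r-\vartheta t)/\sqrt{2\kappa\vartheta}$ is new for $t$. By Lemma \ref{lem:link}(b), $O^\circ r\approx\vartheta t'+\sqrt{2\kappa\vartheta}\,g$ for a fresh Gaussian $g$. Given $(u,y)$, the right-hand side has law $\N(0,\vartheta^2\tilde C+2\kappa\vartheta I)=\N(0,C)$. Draw $r'$ from its conditional law given $(u,y,O^\circ r)$. Then $r'\approx O^\circ r$, and Lemma \ref{lem:link}(a) gives the claim.
\end{proof}

\subsection{Making an Estimator Tolerate Small Errors}\label{app:smooth}

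Say that an estimator \emph{succeeds} if its output and $u$ satisfy the inequality in \eqref{eq:main}. Let $\Xi_1,\Xi_2$ be independent $n\times n$ matrices with i.i.d.\ $\N(0,1/n)$ entries. For fixed $(u,\xi)$ and a matrix $\hat O$, let $P_\tau(\hat O)$ be the probability of success on the input
\begin{equation}\label{eq:perturb}
\big(\xi,\ \pol(\hat O+\tau\Xi_1)\,\pol(I+\tau\Xi_2)\big).
\end{equation}

\begin{lemma}\label{lem:smooth}
Suppose that an estimator for a Haar channel succeeds with probability at least $\epsilon$. There is a constant $K'$ such that, for every fixed $\tau\in(0,1/6)$, the following holds with probability at least $\epsilon/2-o(1)$ over $(u,\xi,O)$: $P_\tau(\hat O)\ge e^{-K'\tau n}$ for all $\hat O$ with $\|\hat O-O\|_F\le\tau^2$.
\end{lemma}

\begin{proof}
Let $\mathsf R$ be the law of $\pol(I+\tau\Xi_1)$ conditioned on $\|\Xi_1\|\le3$, an event of probability at least $1/2$. This law is invariant under transposition, and it is supported on rotations within $6\tau$ of $I$ in operator norm.

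Draw $R_1\sim\mathsf R$. Given $(u,\xi,OR_1)$, draw $R_2$ independently from the conditional law of $R_1$. Then $(u,\xi,OR_1R_2^\T)$ has the law of $(u,\xi,O)$, so the estimator succeeds on it with probability at least $\epsilon$. With probability at least $\epsilon/2$ over $(u,\xi,O)$, its conditional probability of success is therefore at least $\epsilon/2$.

The conditional law of $R_2$ has density proportional to $\exp L_\xi(OR_1R_2^\T u)$ with respect to $\mathsf R$. By (H1), this density is at most $e^{24K\tau n}$, w.h.p.\ over $(u,\xi)$. Also, $\pol(O+\tau\Xi_1)$ has the law of $O\pol(I+\tau\Xi_1)$. Hence $P_\tau(O)\ge\frac\epsilon8e^{-24K\tau n}$ with probability at least $\epsilon/2-o(1)$. Finally, shifting the mean of $\Xi_1$ and using the Cauchy--Schwarz inequality gives
\[
P_\tau(\hat O)\ge P_\tau(O)^2\exp\big(-n\|\hat O-O\|_F^2/\tau^2\big).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:gen}}\label{app:end}

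Suppose that \eqref{eq:main} fails. After decreasing $\epsilon$, the estimator succeeds with probability at least $\epsilon$ along a subsequence, to which we restrict. Choose $\sigma$ by Lemma \ref{lem:fp}. Choose $\kappa\le(\epsilon/16)^2$ and $\gamma$ by Proposition \ref{prop:second}. This fixes an NGCA problem: the pair \eqref{eq:Z}, with $d=\lfloor\gamma n\rfloor$ and $2n$ samples. It does not depend on the small constant $\tau$ used below.

\paragraph{The reduction.} Let $(y,Q)$ be the first $n$ samples.
\begin{enumerate}
\item Take $(\xi,\bar v,C_0)$ from an independent draw of the Haar channel, whose signal we call $u^0$. By averaging, this draw can be fixed as advice at the end.
\item Compute $O_1$ by Proposition \ref{prop:second}.
\item Generate $H,H'$ as in Lemma \ref{lem:first}, with $\delta=\tau^2/2$. This does not require $u$: given $y$, the earlier observations form a Brownian bridge whose law does not involve $u$, and the process $y'$ is simulated from scratch.
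\item Insert the normalized columns of $H,H'$ into $O_1$ one at a time, by Lemma \ref{lem:link}(c). The result is $\hat O\sim[r,H\to r',H']$.
\item Run the estimator on $\lceil ne^{K'\tau n}\rceil$ independent inputs \eqref{eq:perturb}. For each output $\hat M$ and each vector $x$ in an orthonormal eigenbasis of $\hat M$, add the direction of $Q^\T(D+\kappa I)^{1/2}x$ to a list.
\end{enumerate}

\paragraph{Coupling with the true model.} Let $v^0$ be the rotated signal in the draw of step 1. Rearrange the entries of $u^0$ to have the same ranks as those of $u$, breaking ties at random, and call the result $u^\circ$. The empirical laws of $u$ and $u^0$ converge to the prior in $W_2$, so $u^\circ\approx u$. Let $O^\circ$ be the link from $u^\circ$ to $v^0$.

The ranks of $u$ are uniform and independent of the draw, and the law of $(\xi,v^0)$ depends on $u^0$ only through its norm. Hence $(u^\circ,\xi,O^\circ)$ has exactly the law of the Haar channel. By (H2), we also have $O^\circ\sim[u\to v]$, with $v$ independent of $u$. So Lemma \ref{lem:first} applies to $O^\circ$.

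This construction and the reduction each contain the variables $(\xi,\bar v,C_0,u,y,H,H',r')$ and an exact link from $[r,H]$ to $[r',H']$. These have the same joint law in both. Gluing the two probability spaces along them gives $\|\hat O-O^\circ\|_F\le\tau^2$ w.h.p. By Lemma \ref{lem:smooth}, with probability at least $\epsilon/2-o(1)$, one of the runs in step 5 succeeds for $u^\circ$.

\paragraph{A successful run reveals the hidden direction.} Normalize its output so that $\|\hat M\|_F=1$, and let $m=\eta_s(y)$. We have $u^\circ\approx u$ and $|m^\T\hat Mm|\le\|m\|^2\le(q_*+\epsilon/4+o(1))n$. Therefore
\[
|r^\T\hat M(u+m)|=|u^\T\hat Mu-m^\T\hat Mm|\ge2\epsilon n/3 .
\]
Since $\|u+m\|\le(2+o(1))\sqrt n$, we get $\|\hat Mr\|\ge\epsilon\sqrt n/4$. The squared eigenvalues of $\hat M$ add up to $1$, so some vector $x$ of the eigenbasis has $|\langle x,r\rangle|\ge\epsilon\sqrt n/4$. By \eqref{eq:Q} and the choice of $\kappa$, w.h.p.,
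\[
|\langle Q^\T(D+\kappa I)^{1/2}x,w\rangle|=|\langle x,r+\zeta\rangle|\ge\epsilon\sqrt n/8 .
\]
As $\|Q\|=O(\sqrt n)$, the list contains a unit vector whose overlap with $w$ is at least a constant $\delta_0>0$ in absolute value, and $\delta_0$ does not depend on $\tau$.

This holds for every small fixed $\tau$, and hence for a sequence $\tau_n\to0$ that decreases slowly enough. The running time and the list size are then $e^{o(n)}$. Lemma \ref{lem:select}, applied with the remaining $n$ samples, contradicts Conjecture \ref{conj}. \qed

\section{Proof of Theorem \ref{thm:reg}}\label{app:reg}

After conditioning on a likely event, we may assume that $\|A\|$ is bounded. Write $A=SO$, where $S$ is a copy of $A$ and $O$ is an independent Haar matrix, and set $\xi=(S,b)$. The model has the form of a Haar channel with $L_\xi(x)=-\|b-Sx\|^2/2$, and (H1) holds.

For (H2), take $C_0=(I+S^\T S)^{-1}$ and $\bar v=C_0S^\T b$. Write $Ou=\|u\|\tilde v/\|\tilde v\|$, with $\tilde v\sim\N(0,I)$ independent of $(u,S)$. Then $\E\|Ou-\tilde v\|^2=o(n)$. Given $(u,S)$, compare the law of $(\tilde v,b)$ with the Gaussian model $b=S\tilde v+\varepsilon$. The expected relative entropy is $\frac12\E\|S(Ou-\tilde v)\|^2=o(n)$.

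In the Gaussian model, the posterior of $\tilde v$ is $\N(\bar v,C_0)$. By the chain rule, the true law of $\tilde v$ given $(u,S,b)$ has expected relative entropy $o(n)$ with respect to this posterior. Inequality \eqref{eq:T2} now gives (H2), with $\Phi=1+L$.

Apply Proposition \ref{prop:gen} to $\hat M=\hat u\hat u^\T$. Since $\|\hat u-u\|^2\ge\|u\|^2-\langle\hat u,u\rangle^2/\|\hat u\|^2$ and $1-q_*=\mmse(s_*)$, the theorem follows. \qed

\section{Auxiliary Results on NGCA}\label{app:aux}

\begin{lemma}\label{lem:select}
Consider a moment-matched pair and $d=\lfloor\gamma n\rfloor$. Suppose that an algorithm uses $n$ samples and time $e^{o(n)}$ to output a list of unit vectors. Suppose also that, with probability not tending to $0$, the list contains a vector $\hat w$ with $|\langle\hat w,w\rangle|\ge\delta_0$. Then Conjecture \ref{conj} fails with $2n$ samples.
\end{lemma}

\begin{proof}
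If $Z$ were standard normal and independent of $Y$, the data would be independent of $w$. The probability in question would then be at most $e^{o(n)}\cdot2e^{-\delta_0^2d/2}\to0$. So this case is excluded.

Let $\mathsf L_\varrho$ be the law of $(Y,\varrho Z+\sqrt{1-\varrho^2}N')$, with $N'$ independent of $(Y,Z)$. It is the law of a sample projected on a unit vector that has overlap $\varrho$ with $w$. Comparing characteristic functions shows that $\mathsf L_\varrho\ne\mathsf L_0$ for $\varrho\ne0$. By compactness, there are finitely many bounded continuous functions $\psi_k$ and a constant $c>0$ such that
\[
\Delta(\varrho):=\max_k\Big|\int\psi_k\,d(\mathsf L_\varrho-\mathsf L_0)\Big|\ge c\qquad\text{for }|\varrho|\ge\delta_0 .
\]
By Hoeffding's inequality and a union bound, $n$ fresh samples estimate $\Delta$ within $c/4$ for the whole list, w.h.p. The candidate with the largest estimate then has $\Delta\ge c/2$. Since $\Delta$ is continuous and $\Delta(0)=0$, its overlap with $w$ is bounded away from $0$.
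\end{proof}

\paragraph{Low-degree evidence for Conjecture \ref{conj}.} The following standard calculation (compare \cite{DPLB24}) is not used in the proofs. Let $h_k$ be the normalized Hermite polynomials, and let $c_k=\E\{\E\{h_k(Z)\mid Y\}^2\}$. Moment matching gives $c_1=c_2=0$, and sub-Gaussianity gives $c_k\le K^k$.

Compare $n$ NGCA samples with Gaussian samples independent of their labels. The squared norm of the degree-$\ell$ part of the likelihood ratio is $\E\{w_1^\ell\}$ times the coefficient of $x^\ell$ in $(1+\sum_{k\ge3}c_kx^k)^n$. At most $\ell/3$ factors contribute to each monomial. So, for $\ell\le n=O(d)$, this quantity is at most
\[
(\ell/d)^{\ell/2}\,(2K)^\ell\,(9n/\ell)^{\ell/3}\le\big(K_1(\ell/d)^{1/6}\big)^\ell .
\]
For a small constant $c>0$, the sum over $1\le\ell\le cd$ tends to $0$. Polynomials of degree proportional to $d$ thus have vanishing advantage, which is the usual sign of exponential hardness.

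\end{document}
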